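# Periodic volatility explosions that escape the supreme GARCH test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supreme test of Richter, Wang and Wu fits a GARCH$(r,s)$ model by Gaussian quasi maximum likelihood on all sufficiently long windows. It reports explosive volatility if some fitted persistence is significantly above one. We ask whether the volatility can diverge while the fitted persistence stays below one in every window, and we answer this for all orders. If $r=1$ and $s\le2$, then under mild conditions on the innovations the test is consistent against every volatility process that starts from a subexponential level and diverges on one of the windows. For every other order there is an exponentially exploding periodic ARCH(1) process, with squared innovations close to one, against which the power tends to zero. For ARCH$(r)$ fits with $r\ge2$, the smallest maximal persistence compatible with divergence lies between $1/r$ and $1/(r-1)$. Hidden explosions also occur with Gaussian innovations: for ARCH$(r)$ with $r\ge13$, and for all orders $(r,s)\neq(1,2)$ with $s\ge2$ if the fitted $\sum_k\beta_k$ may be close enough to one.

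## 1 Introduction

Volatility is commonly summarized by the persistence of a fitted GARCH$(r,s)$ model,

$$
X_t=\sigma_t\zeta_t,\qquad \sigma_t^2=\alpha_0+\sum_{j=1}^r\alpha_jX_{t-j}^2+\sum_{k=1}^s\beta_k\sigma_{t-k}^2,\qquad p(\theta)=\sum_{j=1}^r\alpha_j+\sum_{k=1}^s\beta_k. \tag{1}
$$

A value below one is read as stability and a value above one as explosiveness. Richter, Wang and Wu [13] build a test on this reading. They compute the quasi maximum likelihood estimator (QMLE) on all windows and take a supremum. Their alternative is one long period with changed, but still strictly stationary, parameters. They conjecture that consistency extends to nonstationary alternatives.

Tests for price bubbles offer a warning. Evans [4] found periodically collapsing bubbles that unit root tests take for stationary series, and supremum tests such as that of Phillips, Wu and Yu [12] respond to this difficulty. We ask whether the supremum test for volatility has a blind spot of its own. *Can the volatility tend to infinity while every window reports a persistence below one?*

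The nonstationary theory of the QMLE mostly concerns correctly specified models. Jensen and Rahbek [10] and Francq and Zakoïan [5, 6] treat order $(1,1)$, and Chan and Ng [3] treat higher orders. Horváth, Trapani and Wang [8] monitor switches between stationary and explosive GARCH(1,1) regimes. Closest to our question is the result in [5] that a test based on the fitted GARCH(1,1) Lyapunov exponent also detects nonstationarity in more general GARCH models. The literature on spurious integration [7, 9, 11] studies the opposite error, in which misspecification inflates the persistence. We know of no earlier work on whether divergence must push the fitted persistence above one, or on the role of the fitted order.

We show that it must exactly for the orders $(1,0)$, $(1,1)$ and $(1,2)$. For these orders we need no model for the volatility and no rate of divergence. This proves the conjecture of [13] for the persistence statistic at these orders, including shocks on the stationarity boundary. For all other orders we construct hidden explosions, with suitably chosen innovations. We then quantify the effect and give versions for a prescribed innovation law.

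The problem is related to cyclic inequalities. If the intercept is negligible and the fitted lag weights are proportional to a probability vector $(w_j)$, the fitted persistence exceeds one precisely when the average of $X_t^2/\sum_jw_jX_{t-j}^2$ does. For $w=(\frac12,\frac12)$ and periodic data, the claim that this average is at least one is Shapiro's inequality, which is false; see Sadov's survey [14]. We borrow the alternation of large and small entries from its classical counterexamples. Those examples do not settle our question, because the QMLE chooses its own weights and we must control its global minimizers.

Throughout, $r\ge1$ and $s\ge0$ are the fitted orders, and absent coefficients are zero. We write $x_t=X_t^2$, $\eta_t=\zeta_t^2$, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ and $\phi(z)=z-1-\log z\ge0$. The average over one period is denoted by $\operatorname{av}$, and $C$ is a constant that may change from line to line.

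Section 2 describes the test and treats the three safe orders. Section 3 treats general orders, and Section 4 evaluates the Gaussian example. Section 5 concludes, and Section 6 contains the proofs.

## 2 The supreme test for GARCH(1,1) and GARCH(1,2)

We first set up the estimator for a general order. The parameter space is

$$
\Theta=\Big\{\theta\in[0,\infty)^{r+s+1}:\ \underline\omega\le\alpha_0\le\bar\omega,\ \ \sum_{j=1}^r\alpha_j\ge\underline\alpha,\ \ \sum_{k=1}^s\beta_k\le\bar\beta,\ \ p(\theta)\le\bar p\Big\},
$$

where $0<\underline\omega\le\bar\omega<\infty$, $\ 2/3\le\bar\beta<1<\bar p<\infty$ and $0<\underline\alpha<(1-\bar\beta)/r$. The bound $\bar p$ may be arbitrarily close to one. Put

$$
\lambda=1-\sum_k\beta_k,\qquad \Psi(z)=\frac{\sum_{j=1}^r\alpha_jz^j}{1-\sum_k\beta_kz^k}=\sum_{j\ge1}\psi_jz^j,\qquad b=\Psi(1).
$$

Then $p(\theta)-1=\lambda(b-1)$, and the $\psi_j\ge0$ decay geometrically, uniformly on $\Theta$. As in [13], the fitted variance uses the whole observed past:

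$$
h_t(\theta)=\alpha_0/\lambda+\sum_{j=1}^{t-1}\psi_jx_{t-j}.
$$

Fix $\kappa>0$ and $\kappa'\ge0$ with $\kappa+\kappa'\le1$. Let $R=\{(\tau_1,\tau_2)\in[0,1]^2:\kappa\le\tau_2-\tau_1\le1-\kappa'\}$. On the window $I=\{\lfloor n\tau_1\rfloor+1,\dots,\lfloor n\tau_2\rfloor\}$, the Gaussian QMLE for nonzero data is any measurable choice of

$$
\hat\theta_{n,\tau_1,\tau_2}\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{t\in I}\phi\big(x_t/h_t(\theta)\big).
$$

With $\hat p_{n,\tau_1,\tau_2}=p(\hat\theta_{n,\tau_1,\tau_2})$ and $\chi\in[0,1]$, define

$$
\hat p_n^{\max}=\sup_R\hat p_{n,\tau_1,\tau_2},\qquad T_n=\sqrt n\,\sup_R\,(\tau_2-\tau_1)^\chi(\hat p_{n,\tau_1,\tau_2}-1).
$$

This is the statistic $\hat B^{(\chi)}_{n,H}$ of [13] with $H=(0,1,\dots,1)'$ and null value one. Explosiveness is reported when $T_n$ exceeds a fixed positive critical value.

For the three smallest orders, the fitted growth rate cannot fall much below the observed one. This holds for every data set.

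**Proposition 2.1 (Pathwise growth bound).** *Let $r=1$ and $s\le2$, and let all $x_t>0$. Let $\hat\theta$ be the QMLE on $\{a+1,\dots,a+m\}$, where $a\ge1$. Let $\hat\rho$ be the positive root of $\rho^2=(\hat\alpha_1+\hat\beta_1)\rho+\hat\beta_2$. Then either $p(\hat\theta)=\bar p$ or*

$$
\log\hat\rho\ \ge\ \frac1m\log\frac{x_{a+m}}{C(1+\max_{t\le a}x_t)}-\frac2m\sum_{t=a}^{a+m}\log\Big(1+\frac C{x_t}\Big),
$$

*where $C$ depends only on $\Theta$. If $\hat\rho\ge1$, then $p(\hat\theta)\ge\hat\rho$.*

To cover slow divergence we also use the randomness of the innovations.

**Assumption 2.2.** Let $X_t=\sigma_t\zeta_t$, where $\sigma_t$ may depend on $n$.

- **(A1)** For some filtration, $\sigma_t$ is $\mathcal F_{t-1}$-measurable and bounded below by a fixed positive constant. The variable $\zeta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
- **(A2)** The $\zeta_t$ are i.i.d. with a fixed law. We have $\mathbb E\zeta_t=0$, $\mathbb E\zeta_t^2=1$ and $\mathbb E|\log\zeta_t^2|<\infty$, and $\zeta_t^2$ is non-degenerate.

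We say that the volatility *diverges on* $(\tau_1,\tau_2)\in R$ if

$$
\frac1n\sum_{t\in I}\mathbb P(\sigma_t^2\le M)\to0\ \text{ for every }M,\qquad \log\Big(1+\max_{1\le t\le\lfloor n\tau_1\rfloor+1}x_t\Big)=o_p(n). \tag{2}
$$

The second condition excludes a window in which an earlier explosion is merely dying out. If $\sigma_t$ does not depend on $n$ and tends to infinity in probability, then (2) holds on $(0,\kappa)$.

**Theorem 2.3 (Consistency without a model).** *Let $r=1$ and $s\le2$. Suppose that Assumption 2.2 holds and that the volatility diverges on $(\tau_1,\tau_2)\in R$. There is $\delta>0$, depending only on $\Theta$ and the innovation law, such that*

$$
\mathbb P(\hat p_{n,\tau_1,\tau_2}\ge1+\delta)\to1 .
$$

*In particular, $T_n\to\infty$ in probability.*

**Corollary 2.4 (Nonstationary shocks).** *Let $r=1$, $s\le2$ and $(\tau_1,\tau_2)\in R$, and assume (A2). Suppose that the data follow a strictly stationary GARCH model of any order up to time $\lfloor n\tau_1\rfloor$. On $I$, let the parameter take a fixed value with positive intercept that admits no strictly stationary solution. Then $T_n\to\infty$ in probability.*

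By [2], the shocks in Corollary 2.4 are those whose top Lyapunov exponent is nonnegative.

**Remark 2.5.** In [13] the statistic of each window is also divided by an estimated standard deviation. The conclusion $T_n\to\infty$ is unaffected if this estimate is $o_p(\sqrt n)$ on the window in (2). In the examples below, all windows eventually have $\hat p_{n,\tau_1,\tau_2}<1$. No positive studentization can then produce a rejection.

## 3 Hidden explosions for GARCH$(r,s)$

### 3.1 Classification of the orders

We say that the volatility *explodes exponentially* if $\liminf_t t^{-1}\log\sigma_t^2>0$ almost surely. A periodic ARCH(1) process is given by

$$
\sigma_t^2=1+a_tX_{t-1}^2,\qquad X_0=0, \tag{3}
$$

with a positive periodic sequence $(a_t)$. For every order, this is model (1) with time-varying parameters.

**Theorem 3.1 (Classification).** *The following statements are equivalent.*

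1. *$r=1$ and $s\le2$.*
2. *$T_n\to\infty$ in probability whenever Assumption 2.2 holds and the volatility diverges on some window in $R$.*
3. *$T_n\to\infty$ in probability for every exponentially exploding process (3) that satisfies (A2).*

*If $r\ge2$ or $s\ge3$, there are a periodic $(a_t)$ and $\delta>0$ with the following property. For every innovation law with $|\log\zeta_t^2|\le\delta$, the process (3) explodes exponentially and*

$$
\limsup_n\hat p_n^{\max}<1,\qquad T_n\to-\infty\qquad\text{almost surely.}
$$

The fitted persistence can be far below one.

**Theorem 3.2 (Size of the effect).** *Let $s=0$ and $r\ge2$.*

1. *Every positive sequence $x_t\to\infty$ has $\liminf_n\hat p_n^{\max}\ge1/r$.*
2. *For every $c>1/(r-1)$, the last assertion of Theorem 3.1 holds with, in addition, $\limsup_n\hat p_n^{\max}<c$.*

### 3.2 Prescribed innovations

The preceding examples have $\zeta_t^2$ close to one. Among the orders with $s\ge2$, the classification also holds for each innovation law separately, under moment conditions and for $\bar\beta$ near one. This includes Gaussian GARCH(2,2) and GARCH(1,3).

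**Theorem 3.3 (Fixed innovation law).** *Let $s\ge2$ and $(r,s)\ne(1,2)$. Assume (A2) and $\mathbb E|\zeta_t|^{4+a}+\mathbb E|\zeta_t|^{-a}<\infty$ for some $a>0$. There is $\beta_*<1$, depending only on the order and the innovation law, such that the following holds if $\bar\beta\ge\beta_*$.*

*There are $\delta>0$ and a sequence $(U_t)$, independent of the innovations and bounded away from $0$ and $\infty$, such that $\sigma_t^2=w_tU_t$ gives $\limsup_n\hat p_n^{\max}<1$ almost surely. Here $(w_t)$ is any deterministic positive nondecreasing sequence with $w_t\to\infty$ and $\limsup_t w_t/w_{t-1}\le1+\delta$.*

The trend $w_t$ may be exponential or arbitrarily slow. The margin below one in this construction is small. A large margin arises when the shock of [13] recurs periodically. For $r\ge2$ and $\varepsilon>0$, let $X_t=0$ for $t\le0$ and

$$
\sigma_t^2=1+\varepsilon\sum_{j=1}^rX_{t-j}^2+\Delta\,\mathbf 1\{r\text{ divides }t\}\,X_{t-r}^2 . \tag{4}
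$$

The last coefficient of an ARCH$(r)$ process is thus raised once per period. Put $\Delta_0=\exp(-\mathbb E\log\zeta_t^2)>1$.

**Theorem 3.4 (Recurrent shocks).** *Assume (A2) and $\mathbb E|\zeta_t|^{-a}<\infty$ for some $a>0$. Let $\Delta>\Delta_0$, and fit an ARCH$(r)$ model to (4).*

1. *The volatility explodes exponentially.*
2. *For every $c>0$, all sufficiently large $r$, and then all sufficiently small $\varepsilon$, we have $\limsup_n\hat p_n^{\max}<c$ almost surely.*
3. *Let $\zeta_t$ be Gaussian. Let $w$ be the positive root of $rw^3+2w^2-2w-2=0$, and put*
$$u_r=\frac{w^2(2+w)}{2(1+w)}.$$
*If $\Delta u_r<\bar p$, then for every $\delta>0$ and all sufficiently small $\varepsilon$,*
$$\limsup_n\ \sup_R|\hat p_{n,\tau_1,\tau_2}-\Delta u_r|\le\delta\qquad\text{almost surely.}$$

## 4 Numerical illustration

For Gaussian innovations $\Delta_0=2e^{\gamma_E}\approx3.562$, where $\gamma_E$ is Euler's constant. The sequence $u_r$ decreases, and $u_r\sim(2/r)^{2/3}$. The following values come from the formula in Theorem 3.4, without simulation.

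| $r$ | 12 | 13 | 24 | 48 | 96 |
|---|---|---|---|---|---|
| $u_r$ | 0.285 | 0.271 | 0.186 | 0.120 | 0.076 |
| $\Delta_0u_r$ | 1.015 | 0.967 | 0.662 | 0.426 | 0.271 |

Hence (4) gives a hidden Gaussian explosion for every $r\ge13$.

As an example, take hourly data with one shock per day, so that $r=24$. Let $\Delta=4$ and let $\varepsilon$ be small. In the long run the conditional variance grows by at least 12% per day. Yet every window eventually reports a persistence near $0.74$, although the fitted order is correct. By Theorem 2.3, a GARCH(1,1) fit detects the same explosion.

## 5 Conclusion

A fitted persistence below one in all windows rules out diverging volatility, in the sense of Theorem 3.1, exactly for the orders $(1,0)$, $(1,1)$ and $(1,2)$. The failure at other orders is a property of the QMLE, since exponential growth is easy to detect by other means.

Our results concern power at the threshold one, and they do not give the level of the test under misspecification. For Gaussian innovations the classification remains open when $s=0$ and $2\le r\le12$, and when $s=1$ and $r\ge2$.

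## 6 Technical proofs and lemmata

### 6.1 Proofs for the safe orders

**Proof of Proposition 2.1.** Evaluate everything at $\hat\theta$, and suppose that $p(\hat\theta)<\bar p$. Put

$$
q_t=1-\frac{\alpha_0}{\lambda h_t},\qquad z_t=\frac{q_tx_t}{h_t},\qquad k_t=1+\frac K{x_t},\qquad K=\frac{\bar\omega}{\underline\alpha(1-\bar\beta)} .
$$

Multiplying $\alpha_1$ by a factor slightly above one is feasible. The derivative of the criterion in this factor is $\sum_{t\in I}(q_t-z_t)$, so

$$
\sum_{t\in I}z_t\le\sum_{t\in I}q_t\le m. \tag{5}
$$

For $t\ge2$ we have $1/q_t\le k_{t-1}$ and $\alpha_0+\alpha_1x_t\le k_t\alpha_1x_t$. The recursion for $h_t$ therefore gives, componentwise,

$$
\begin{pmatrix}h_{t+1}\\ \sqrt{\beta_2}\,h_t\end{pmatrix}\le k_tk_{t-1}\begin{pmatrix}\alpha_1z_t+\beta_1&\sqrt{\beta_2}\\ \sqrt{\beta_2}&0\end{pmatrix}\begin{pmatrix}h_t\\ \sqrt{\beta_2}\,h_{t-1}\end{pmatrix}.
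$$

The matrix is symmetric, which is what singles out these orders. Its spectral norm is therefore its largest eigenvalue, which we write as $e^{\varphi(z_t)}$. With $N_t=(h_t^2+\beta_2h_{t-1}^2)^{1/2}$,

$$
\log N_{t+1}-\log N_t\le\varphi(z_t)+\log k_t+\log k_{t-1}. \tag{6}
$$

For $s\le1$, this is a version of the telescoping of fitted variances behind the Lyapunov statistic of [5].

We have $\varphi(1)=\log\hat\rho$ and $\varphi'(z)=\alpha_1\{(\alpha_1z+\beta_1)^2+4\beta_2\}^{-1/2}$. Thus $\varphi$ is increasing and strictly concave on $(0,\infty)$. By (5) and Jensen's inequality, $\sum_I\varphi(z_t)\le m\log\hat\rho$. Now sum (6) over $I$, and use $N_{a+m+1}\ge\underline\alpha x_{a+m}$ and $N_{a+1}\le C(1+\max_{t\le a}x_t)$.

The last assertion follows from $\hat\rho=\alpha_1+\beta_1+\beta_2/\hat\rho$. ∎

**Proof of Theorem 2.3.** We keep this notation and work on the event $p(\hat\theta)<\bar p$. Let $J$ be $I$ without its first point.

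The function $v\mapsto\mathbb E\log(1+K/(v\eta_t))$ is finite and decreases to zero. By (A1) and (2), it follows that $\sum_I\log k_t=o_p(n)$. Summing (6) over $J$, and using $N_t\ge\underline\omega$ and (2), gives

$$
\sum_{t\in J}\varphi(z_t)\ge-o_p(n). \tag{7}
$$

We next show that a positive fraction of the $z_t$ stay away from one. Fix $\varepsilon\in(0,1/2)$. Call $t$ *regular* if $z_{t-1},z_t,z_{t+1}$ and $k_{t-2},k_{t-1},k_t$ are all within $\varepsilon$ of one. In that case $x_u/h_u=1+O(\varepsilon)$ for $u=t-1,t,t+1$, and $\alpha_0\le\varepsilon\alpha_1x_t$. Hence

$$
x_{t+1}=(1+O(\varepsilon))\{(\alpha_1+\beta_1)x_t+\beta_2x_{t-1}\}.
$$

Also $x_t\ge h_t/2\ge\underline\alpha x_{t-1}/2$. We may therefore replace $(\alpha_1+\beta_1,\beta_2)$ by the nearest point $(A,B)$ of a finite $\varepsilon$-net of $[\underline\alpha,\bar p]\times[0,1]$. Every regular $t$ then satisfies

$$
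|\eta_{t+1}-Y_t|\le C\varepsilon Y_t,\qquad Y_t=(Ax_t+Bx_{t-1})/\sigma_{t+1}^2, \tag{8}
$$

where $C$ depends only on $\Theta$.

Since $\eta_t$ is positive and non-degenerate, we can fix $\varepsilon$ and $\gamma>0$ with $\sup_{y>0}\mathbb P(|\eta_t-y|\le C\varepsilon y)\le1-\gamma$. For each net point, $Y_t$ is $\mathcal F_t$-measurable. By the law of large numbers for bounded martingale differences, (8) holds for at most $(1-\gamma)m+o_p(n)$ indices, simultaneously for all net points. Only $o_p(n)$ indices have $k_t>1+\varepsilon$, and each $z_u$ enters the regularity of three indices. Therefore

$$
\#\{t\in J:|z_t-1|>\varepsilon\}\ge\gamma m/3-o_p(n).
$$

By strict concavity and compactness of $\Theta$, there is $\gamma'>0$ such that

$$
\varphi(z)\le\varphi(1)+\varphi'(1)(z-1)-\gamma'\mathbf 1\{|z-1|>\varepsilon\}\qquad(z>0,\ \theta\in\Theta).
$$

Here $0<\varphi'(1)\le1$, and $\sum_J(z_t-1)\le1$ by (5). So (7) yields $\log\hat\rho\ge\gamma\gamma'/3-o_p(1)$. The theorem follows with $1+\delta=\min\{\bar p,e^{\gamma\gamma'/4}\}$. ∎

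**Proof of Corollary 2.4.** A strictly stationary GARCH process with $\mathbb E\zeta_t^2<\infty$ has a finite moment of some positive order [1, Lemma 2.3]. This gives the second part of (2).

Start the shocked recursion from zero at time $-k$. As $k\to\infty$, its value at time $t$ increases to a limit $\bar\sigma_t^2\in(0,\infty]$, which is stationary and solves the recursion. Choose a lag $j$ with $\alpha_j+\beta_j>0$. Almost surely, $\bar\sigma_{t-j}=\infty$ implies $\bar\sigma_t=\infty$. The event $\{\bar\sigma_0=\infty\}$ is thus invariant under the $j$-step shift, up to a null set, and has probability zero or one.

Probability zero would give a strictly stationary solution. Hence the recursion started from zero diverges in probability. It is a lower bound for $\sigma_t^2$ on $I$, so (2) holds. ∎

### 6.2 Proofs of the classification and the size of the effect

Let $(y_t)_{t\in\mathbb Z}$ be independent positive variables with periodic laws, finite means $v_t=\mathbb Ey_t$ and $\mathbb E|\log y_t|<\infty$. Define

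$$
g_t(\theta)=\sum_{j\ge1}\psi_jy_{t-j},\qquad Q(\theta)=\operatorname{av}\mathbb E\phi(v_t/g_t).
$$

The function $Q$ is lower semicontinuous and differs from $\operatorname{av}\mathbb E\phi(y_t/g_t)$ by a constant. Lemma 6.1 below shows that its minimizers govern the QMLE when $y_t$ is multiplied by a diverging trend.

If $b\ge1$, then $\sum_{j\ge1}\alpha_j=b\lambda>\underline\alpha$, so $\alpha_1,\dots,\alpha_r$ can be scaled down within $\Theta$. Thus

$$
\text{a minimizer of }Q\text{ with }b\ge1\text{ satisfies }\operatorname{av}\mathbb E[v_t/g_t]\ge1. \tag{9}
$$

In this subsection $y_t=v_t$ is deterministic.

**Proof of Theorem 3.1.** Theorem 2.3 gives (1)⇒(2), and (2)⇒(3) is clear. It remains to prove the last assertion, which gives (3)⇒(1).

*Reduction.* Suppose that $v$ is positive and periodic, and that all minimizers of $Q$ have $p(\theta)<c$. Put $a_t=e^{2\delta}v_t/v_{t-1}$ and $w_t=x_t/v_t$. Then

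$$
w_t=\eta_t(1/v_t+e^{2\delta}w_{t-1}).
$$

If $|\log\eta_t|\le\delta$, we get $w_t\ge e^\delta w_{t-1}$ and $\limsup w_t/w_{t-1}\le e^{3\delta}$. The volatility explodes exponentially, and for small $\delta$ Lemma 6.1 gives $\limsup\hat p_n^{\max}<c$. It therefore suffices to find $v$ such that all minimizers have $b<1$.

*The case $r\ge2$.* Let $v_{kr}=1$. For $1\le j<r$, let $v_{kr+j}=2\varepsilon$ if $k$ is even and $v_{kr+j}=\varepsilon$ if $k$ is odd.

The choice $\alpha_1=\dots=\alpha_{r-1}=\varepsilon$, $\alpha_r=1/2$, $\beta=0$ keeps $Q$ bounded as $\varepsilon\to0$. So $g_t/v_t$ is bounded away from $0$ and $\infty$ at the minimizers. In particular,

$$
C_j:=\sum_{l\equiv j\ (\mathrm{mod}\ r)}\psi_l\le g_j=O(\varepsilon),\qquad1\le j<r.
$$

Suppose that minimizers with $b\ge1$ exist along a sequence $\varepsilon\to0$. Pass to a subsequence on which they converge to some $\theta$ and $C_j/\varepsilon\to c_j$. The weights of $\theta$ are supported on multiples of $r$. Hence $\alpha_j=0$ for $1\le j<r$, and $\alpha_r>0$. Since $\psi_{r+k}\ge\beta_k\alpha_r$, we also have $\beta_k=0$ unless $r$ divides $k$.

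Let $b_0$ and $b_1$ be the sums of $\psi_{lr}$ over even and odd $l$. Then $b=b_0+b_1\ge1$. Evaluating $\Psi$ at a point with $z^r=-1$ gives

$$
b_1-b_0=\frac{\alpha_r}{1-\sum_l(-1)^l\beta_{lr}}>0 .
$$

Along the subsequence,

$$
g_{kr}\to b,\qquad \frac{g_{kr+j}}\varepsilon\to\begin{cases}c_j+2b_0+b_1,&k\text{ even},\\ c_j+b_0+2b_1>1,&k\text{ odd}.\end{cases}
$$

For small $\tau>0$, define a competitor with the $\beta$ of $\theta$, with $\alpha_r'=(1-\tau)\alpha_r$, and with $\alpha_j'=\varepsilon\lambda\{c_j+\tau(2b_0+b_1)\}$ for $1\le j<r$. It belongs to $\Theta$ for small $\varepsilon$.

For this competitor the first limit becomes $(1-\tau)b$, the second is unchanged, and the third decreases by $\tau(b_1-b_0)$. The derivative of $g\mapsto\phi(1/g)$ is $(g-1)/g^2$. So the limiting criterion has a strictly negative derivative at $\tau=0$, which contradicts minimality.

*The case $r=1$, $s\ge3$.* Let $v_t=1+\varepsilon\cos(\xi t)$ with $\xi=2\pi/(s+1)$. Put $z=e^{-i\xi}$ and $W=\Psi(z)/b$, so that $|W|\le1$. Then $g_t=bf_t$ with $f_t=1+\varepsilon\operatorname{Re}(We^{i\xi t})$. Uniformly in $\beta$,

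$$
M:=\operatorname{av}(v_t/f_t)=1+\tfrac12\varepsilon^2(|W|^2-\operatorname{Re}W)+O(\varepsilon^3). \tag{10}
$$

We have $Q=\log b+M/b-1+\operatorname{av}\log(f_t/v_t)$. Its infimum over $b>0$ and its value at $b=1$ both equal $\frac14\varepsilon^2|W-1|^2+O(\varepsilon^3)$. As $\varepsilon\to0$, the minimizers therefore select attainable values of $W$ nearest to $1$.

With $\mu_k=\beta_k/\lambda$,

$$
1/W=z^{-1}+\sum_{k=1}^s\mu_k(z^{-1}-z^{k-1}). \tag{11}
$$

Every $(s+1)$-th root of unity $u$ satisfies $\operatorname{Re}(e^{-3i\xi/2}u)\le\cos(\xi/2)$, with equality for $z^{-1}=e^{i\xi}$ and $z^{s-1}=e^{2i\xi}$. So $W$ lies in the closed disc

$$
D=\{W\neq0:\operatorname{Re}(e^{-3i\xi/2}/W)\ge\cos(\xi/2)\}\cup\{0\},
$$

which does not contain $1$. Its nonzero boundary points are given by $1/W=e^{i\xi}+\mu(e^{i\xi}-e^{2i\xi})$, $\mu\in\mathbb R$. With $d=2-2\cos\xi\in(0,2]$, they satisfy

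$$
1-|W-1|^2=\frac{1-d+d(3-d)\mu}{1+d\mu+d\mu^2}.
$$

This function vanishes at $\pm\infty$. Its derivative has the sign of $2-2(1-d)\mu-d(3-d)\mu^2$, which is positive at $0$ and negative at $2$. Its maximum is thus attained at some $\mu^*\in(0,2)$.

Consequently, the point $W^*$ of $D$ nearest to $1$ is nonzero. It is attained with $\beta_s=\mu^*/(1+\mu^*)<2/3$ and all other $\beta_k$ zero. Hence $W\to W^*$ at the minimizers.

The tangent to $D$ at $W^*$ strictly separates $1$ from $D\setminus\{W^*\}$, and in particular from $0$. This says that

$$
|W^*|^2<\operatorname{Re}W^*. \tag{12}
$$

By (10), all minimizers have $M<1$ for small $\varepsilon$. Since $\operatorname{av}(v_t/g_t)=M/b$, (9) shows that $b<1$. ∎

**Proof of Theorem 3.2.** (1) Use the window $\{1,\dots,m\}$ with $m=\lfloor n\kappa\rfloor$, and suppose that $\hat p<\bar p$. Scaling up $\alpha_1,\dots,\alpha_r$ gives (5), with $q_t=1-\alpha_0/h_t$. Since $x_t\to\infty$, we have $q_t\to1$ uniformly on $\Theta$. Given $\delta>0$, there is therefore $t_0\ge r$ such that

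$$
z_t\ge\frac{1-\delta}{\hat p}\,\frac{x_t}{\max_{1\le j\le r}x_{t-j}},\qquad t>t_0 .
$$

We now use the argument behind Diananda's bound for cyclic sums with maxima; see [14, Theorem 3.5]. Starting at $m$, step back repeatedly to an index that attains the maximum, until an index at most $t_0$ is reached. This takes at least $(m-t_0)/r$ steps. The ratios along the path have a product of at least one for large $m$, so their sum is at least their number. By (5), $m\hat p\ge(1-\delta)(m-t_0)/r$.

(2) Theorem 3.1 covers $c\ge1$, so let $r\ge3$ and $c<1$. By the reduction above, it suffices to find a suitable periodic $v$. Fix $L\ge3$. Write $t=kr+j$ as $(k,j)$, with $0\le j<r$ and with $k\in\{0,\dots,L-1\}$ read modulo $L$. Put

$$
v_{k,0}=1,\qquad v_{k,j}=L\varepsilon^{Lj+k}\quad(j\ge1).
$$

Up to a constant, $LrQ$ is the sum of the terms $\log(g_{k,j}/m_{k,j})+v_{k,j}/g_{k,j}$, for any fixed reference levels $m_{k,j}$. Let $a=\max(\alpha_r,\varepsilon)$ and $N=(L-1)(r-2)$. We bound four groups of terms from below, uniformly on $\Theta$, as $\varepsilon\to0$.

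- For $j=0$, take $m_{k,0}=1$. Here $g_{k,0}=\alpha_r+O(\varepsilon^3)$. The function $\log g+1/g$ decreases on $(0,1]$ and is $\varepsilon^{-2}$-Lipschitz on $[\varepsilon,\infty)$. So the sum is at least $L(\log a+1/a)-o(1)$.
- For $j=1$, take $m_{k,1}=\varepsilon^L$. Row $L-1$ is the smallest row, so $g_{k,1}\ge g_{0,1}$. The sum is at least $L+L\phi(\varepsilon^L/g_{0,1})$.
- For $j\ge2$ and $k=0$, take $m_{0,j}=v_{0,j}$. The sum equals $r-2+\sum_{j\ge2}\phi(v_{0,j}/g_{0,j})$.
- For $j\ge2$ and $k\ge1$, take $m_{k,j}=v_{k-1,j}$. Each term is at least $\log\alpha_r$, and also at least $\log(v_{k,j}/m_{k,j})=\log\varepsilon$. The sum is at least $N\log a$.

Put $a_L=L/(L+N)$. Consider the parameter with $\alpha_1=\varepsilon^L$, $\alpha_r=a_L$ and no other lags. Its four sums converge to

$$
L(\log a_L+1/a_L),\qquad L+\log(1+La_L),\qquad r-2,\qquad N\log a_L .
$$

By comparison, every minimizer satisfies

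$$
(L+N)\phi(a_L/a)+L\phi(\varepsilon^L/g_{0,1})+\sum_{j=2}^{r-1}\phi(v_{0,j}/g_{0,j})\le\log(1+L)+o(1).
$$

Thus $\alpha_j\le g_{0,j}\to0$ for $1\le j<r$, and $\phi(a_L/a)\le L^{-1}\log(1+L)+o(1)$. Since $a_L\to1/(r-1)$, all minimizers have $p(\theta)<c$ if $L$ is large and then $\varepsilon$ is small. ∎

### 6.3 Proofs for prescribed innovations

**Proof of Theorem 3.3.** Put $y_t=U_t\eta_t$, with $U_t$ as specified below. We show that, for $\bar\beta$ near one, every minimizer of $Q$ has $b<1$ and $\lambda<1$. Then infinitely many $\psi_j$ are positive. The inequality of arithmetic and geometric means, applied to sufficiently many of them, verifies the integrability condition of Lemma 6.1, and that lemma gives the theorem.

We argue along an arbitrary sequence of parameter spaces with $\bar\beta\to1$, using the notation of Lemma 6.2.

*The case $r,s\ge2$.* Let $U_t=2$ for even $t$. For odd $t$, let the $U_t$ be i.i.d., positive and two-valued, with mean one. Then $v_0=2$ and $v_1=1$. Choose the variance of $U_1$ so large that $\nu_t=\operatorname{Var}(y_t/v_t)$ satisfies $\nu_1>5\nu_0$.

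Take $\alpha_2=1-\bar\beta$, $\beta_2=\bar\beta$ and no other lags. This gives $Q\to0$ by Lemma 6.2(iii). At the minimizers, Lemma 6.2(ii) therefore gives $\lambda,d_0,d_1\to0$. Moreover,

$$
3b=\mathbb Eg_0+\mathbb Eg_1=3+2d_0+d_1,\qquad\Psi(-1)=\mathbb Eg_0-\mathbb Eg_1\to1 .
$$

So the mass of $\psi$ on odd lags tends to zero, and $V_t=\nu_t\sum_j\psi_j^2+o(\lambda)$.

Let $\tilde\theta\in\Theta$ be obtained by moving the whole sum $\alpha_1+\dots+\alpha_r$ to lag one. Then $-b\le\tilde\Psi(-1)\le-|\Psi(-1)|$, so the mass of $\tilde\psi$ on even lags tends to zero. By Lemma 6.2(i),

$$
\mathbb E\tilde g_t\to v_{t-1},\qquad \operatorname{Var}\tilde g_t=O(\lambda),\qquad|\operatorname{Cov}(e_t,\tilde g_t)|\le C\sum_j\psi_j\tilde\psi_j=o(\lambda).
$$

The set $\Theta$ is convex, so the derivative of $Q$ towards $\tilde\theta$ is nonnegative. The negative moments of $g_t$ justify differentiation under the expectation. With $S=|d_0|+|d_1|+\sum_j\psi_j^2$, Lemma 6.2(iii) gives

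$$
0\le\sum_{t=0,1}\mathbb E\Big[\Big(1-\frac{v_t}{g_t}\Big)\Big(\frac{\tilde g_t}{g_t}-1\Big)\Big]=\sum_{t=0,1}\Big\{\frac{v_{t-1}}{v_t}(d_t-2V_t)-(d_t-V_t)\Big\}+o(S).
$$

Suppose that $b\ge1$ along a subsequence. The last display, the formula for $b$, and (9) yield respectively

$$
d_1-\tfrac12d_0\ge3V_1-o(S),\qquad2d_0+d_1\ge0,\qquad d_0+d_1\le V_0+V_1+o(S).
$$

Add $2/5$ of the first inequality to $3/5$ of the second, and compare with the third. This gives $V_1\le5V_0+o(S)$. Since $\nu_1>5\nu_0$, we get $\sum_j\psi_j^2=o(S)$. The three inequalities then force $d_0,d_1=o(S)$, which contradicts the definition of $S>0$.

*The case $r=1$, $s\ge3$.* Let $z_0=e^{-2\pi i/s}$, and let $D'$ be the closed disc with diameter $[0,z_0]$. As $z_0$ is not real, $1\notin D'$, and the point $W^*$ of $D'$ nearest to $1$ is neither $0$ nor $z_0$. So $W^*=z_0/(1+i\vartheta)$ for some real $\vartheta\ne0$, and (12) holds as before.

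Put

$$
L=\lceil(1-\bar\beta)^{-1/2}\rceil,\qquad\varepsilon=L^{-1/4},\qquad\xi=2\pi\Big(\frac1s+\frac{\operatorname{sgn}\vartheta}L\Big),
$$

and let $U_t=v_t=1+\varepsilon\cos(\xi t)$. Define $z$, $W$, $f_t$ and $M$ as in Section 6.2. Then $\mathbb Eg_t=bf_t$, and (10) and (11) remain valid. By (11), $\operatorname{Re}(z/W)\ge1$, so all limit points of $W$ lie in $D'$.

Whenever $\lambda\to0$ and $b\to1$, Lemma 6.2(iii) gives

$$
2Q=(1+o(1))\big\{(b-1)^2+\tfrac12\varepsilon^2|W-1|^2+\operatorname{av}V_t\big\}+o(\varepsilon^2). \tag{13}
$$

Take $\alpha_1=1-\beta_s=2\pi s/(|\vartheta|L)$ and no other lags. This parameter is eventually feasible, and it has $b=1$, $W\to W^*$ and $\lambda=o(\varepsilon^2)$. In particular $\min Q\to0$.

By Lemma 6.2(ii), the minimizers have $\lambda\to0$ and $b\to1$. Comparison in (13) then shows that they too have $W\to W^*$ and $\lambda=o(\varepsilon^2)$. By (10), (12) and Lemma 6.2(iii),

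$$
b\operatorname{av}\mathbb E[v_t/g_t]=M+O(\lambda)<1
$$

eventually. So $b<1$ by (9). ∎

**Proof of Theorem 3.4.** Put $D_k=x_{kr}$. Then $D_k\ge\Delta\eta_{kr}D_{k-1}$, and $\sigma_t^2\ge\varepsilon D_k$ for $kr<t\le(k+1)r$. The strong law of large numbers gives (1).

*Step 1: the observations between shocks.* Let $\varepsilon\le1$, and put

$$
S_k=\sum_{j=1}^{r-1}x_{kr+j},\qquad Z_k=\frac{S_k}{\varepsilon D_k},\qquad\Gamma_k=\prod_{j=1}^{r-1}(1+\eta_{kr+j}).
$$

Induction over $j$ in (4) gives $S_k\le\Gamma_k(1+\varepsilon D_k+\varepsilon S_{k-1})$. For $\varepsilon\le\varepsilon_0$ and large $k$, therefore,

$$
Z_k\le\Gamma_k\Big(2+\frac{\varepsilon_0Z_{k-1}}{\Delta\eta_{kr}}\Big).
$$

Choose $q,\varepsilon_0\in(0,1]$ with $\mathbb E(\varepsilon_0\Gamma_k/(\Delta\eta_{kr}))^q<1$. The recursion with equality then has a stationary ergodic solution $\bar Z_k$, given by the usual series. It has a finite $q$-th moment and does not depend on $\varepsilon$. Almost surely, $Z_k\le\bar Z_k+1$ for large $k$.

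*Step 2: the limiting criterion.* Write the fitted coefficients as $\alpha_j=\varepsilon c_j$ for $1\le j<r$ and $\alpha_r=\Delta u$. Call the block $\{kr,\dots,kr+r-1\}$ *$M$-good* if $\bar Z_{k-2},\bar Z_{k-1},\bar Z_k\le M$ and $\eta_t\in[1/M,M]$ for $(k-1)r\le t<(k+1)r$.

On such blocks, for large $k$, (4) gives $\sigma_{kr}^2=\Delta D_{k-1}(1+O(\varepsilon))$ and $\sigma_{lr+j}^2=\varepsilon D_l(1+O(\varepsilon))$ for $l=k-1,k$ and $1\le j<r$. Hence, uniformly for bounded $c_1,\dots,c_{r-1}$,

$$
\frac{h_{kr}}{\sigma_{kr}^2}=u+O(\varepsilon),\qquad\frac{h_{kr+j}}{\sigma_{kr+j}^2}=c_j+u\frac{\eta_{(k-1)r+j}}{\eta_{kr}}+O(\varepsilon). \tag{14}
$$

Let $Y=\eta_1/\eta_2$. If the error terms are dropped, the block loss $\sum_t\phi(x_t/h_t)$ has mean

$$
F(c_1,\dots,c_{r-1},u)=r\log\Delta_0+\phi(1/u)+\sum_{j=1}^{r-1}\mathbb E\phi\Big(\frac1{c_j+uY}\Big).
$$

Define

$$
m(u)=\inf_{y>0}\mathbb E\phi\Big(\frac1{y+uY}\Big),\qquad G_r(u)=\phi(1/u)+(r-1)m(u).
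$$

Allowing $y=0$ does not change the infimum, by monotone convergence of the logarithmic and reciprocal terms separately.

*Step 3: location of the estimator.* Let $\underline\alpha\le\Delta\tilde u<\bar p$, and let $A$ be closed in $(0,\infty)$ with $\inf_AG_r>G_r(\tilde u)$. We claim that for small $\varepsilon$, almost surely for large $n$, every window has

$$
\hat\alpha_r/\Delta\notin A,\qquad\hat\alpha_j\le C\varepsilon\quad(1\le j<r), \tag{15}
$$

where $C$ does not depend on $\varepsilon$.

Choose $\tilde c>0$ such that $\tilde F=F(\tilde c,\dots,\tilde c,\tilde u)<r\log\Delta_0+\inf_AG_r$. At this parameter, comparison of coefficients gives $1/C\le h_t/\sigma_t^2\le C(1+Z_{k-1}/\eta_{kr})$ on every block. The block losses thus eventually have an integrable stationary bound that does not depend on $\varepsilon$. Apply (14) and the ergodic theorem, with $M$ large and then $\varepsilon$ small. The average block loss is then eventually at most $\tilde F$ plus an arbitrarily small constant, uniformly over windows (see Section 6.4). Incomplete blocks contribute $o(n)$ to this upper bound and can be dropped from lower bounds.

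Next fix $M_0$ such that a block is $M_0$-good with probability above $1/2$. If $c_j>N$, then $x_{kr+j}/h_{kr+j}\le2M_0/N$ on these blocks. If all $c_j\le N$ and $u<1/N$, then (14) gives $x_{kr}/h_{kr}\ge N/(2M_0)$ on them. For large $N$, either case produces an average loss above $\tilde F+1$. So the estimator lies in the compact set

$$
\mathcal K=[0,N]^{r-1}\times[1/N,\bar p/\Delta].
$$

Let $F_M$ be the mean of the limiting block loss multiplied by the indicator that the block is $M$-good. It is continuous on $\mathcal K$ and increases to $F$. By compactness, $F_M>\tilde F$ on $\mathcal K\cap\{u\in A\}$ for some $M$. The uniform ergodic theorem and (14) exclude this set for small $\varepsilon$. This proves (15).

*Step 4: assertion (2).* We may assume that $c<1$. Take $A=[c/(2\Delta),\infty)$. The function $\mathbb E\phi(1/(y+uY))$ is lower semicontinuous on $[0,\infty)\times A$ and tends to infinity with $y+u$. It is positive because $Y$ is non-degenerate. Hence $\inf_Am>0$.

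On the other hand, $m(u)\le\mathbb E\log(1+uY)\to0$ as $u\to0$. Fix $\tilde u\notin A$ with $m(\tilde u)<\inf_Am$. Step 3 applies for all large $r$, and (15) gives (2).

*Step 5: assertion (3).* Now $Y$ is the square of a standard Cauchy variable. Thus $\mathbb E\log(y+uY)=2\log(\sqrt y+\sqrt u)$, and differentiation gives $\mathbb E(y+uY)^{-1}=1/\{\sqrt y(\sqrt y+\sqrt u)\}$. With $w=\sqrt{u/y}$, minimizing $G_r$ amounts to minimizing

$$
r\log u+\frac1u\Big(1+(r-1)\frac{w^2}{1+w}\Big)+2(r-1)\log\frac{1+w}w
$$

over $(0,\infty)^2$. This function tends to infinity at the boundary. Its critical points satisfy

$$
ru=1+(r-1)\frac{w^2}{1+w},\qquad u=\frac{w^2(2+w)}{2(1+w)} .
$$

Eliminating $u$ gives $rw^3+2w^2-2w-2=0$, which has exactly one positive root by Descartes' rule. So $u_r$ is the unique minimizer of $G_r$, and $u_r>1/r$. Apply Step 3 with $\tilde u=u_r$ and $A=\{u>0:|u-u_r|\ge\delta/(2\Delta)\}$. ∎

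### 6.4 Technical lemmata

We use the ergodic theorem uniformly over a compact parameter set, for bounded continuous random functions. As in [13], the convergence is also uniform over $R$. Indeed, a window sum is a difference of two partial sums and has at least $n\kappa-1$ terms. The next lemma adapts Wald's consistency argument [15].

**Lemma 6.1 (From $Q$ to the estimator).** *Let $(y_t)$ and $Q$ be as in Section 6.2. Suppose that $\theta_0\in\Theta$ satisfies $Q(\theta_0)<Q(\theta)$ whenever $p(\theta)\ge c$. Suppose also that $\mathbb E(\sum_{j\le J}\psi_j(\theta_0)y_{t-j})^{-1}<\infty$ for some $J$ and all $t$.*

*Then there is $\delta>0$ such that, almost surely, the following holds for every positive nondecreasing sequence $w_t\to\infty$ with $\limsup w_t/w_{t-1}\le1+\delta$. The data $x_t=w_ty_t$ have $\limsup\hat p_n^{\max}<c$.*

**Proof.** By lower semicontinuity and compactness, there is $c'<c$ such that $Q>Q(\theta_0)$ on $\Theta'=\{\theta\in\Theta:p(\theta)\ge c'\}$. Given $J\ge r$, choose $\delta$ with $(1+2\delta)^{-J}\ge J/(J+1)$. For all large $t$ and all $\theta$,

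$$
\frac J{J+1}\sum_{j\le J}\psi_jy_{t-j}\ \le\ \frac{h_t}{w_t}\ \le\ g_t+\frac1J .
$$

Let $\ell_{t,J}^-(\theta)$ and $\ell_{t,J}^+(\theta)$ be the minimum and maximum of $\phi(y_t/\cdot)$ on this interval. They are continuous in $\theta$, and their sums over periods are stationary and ergodic.

As $J\to\infty$, $\min(\ell_{t,J}^-,J)$ increases and $\ell_{t,J}^+$ decreases to $\phi(y_t/g_t)$. By assumption, $\ell_{t,J}^+(\theta_0)$ is integrable for large $J$. Compactness therefore gives a $J$ with

$$
\inf_{\Theta'}\operatorname{av}\mathbb E\min(\ell_{t,J}^-,J)>\operatorname{av}\mathbb E\ell_{t,J}^+(\theta_0).
$$

By the ergodic theorem, $\theta_0$ eventually has a smaller criterion than all points of $\Theta'$, in every window. The finitely many initial terms do not affect this comparison. ∎

**Lemma 6.2 (Filters with long memory).** *Let the $y_t$ be independent, with means $v_t\in[1/2,2]$. Let the laws of $y_t/v_t$ belong to a fixed finite set of non-degenerate laws on $(0,\infty)$ with finite moments of orders $2+q$ and $-q$, for some $q>0$. Consider a sequence of such families and of parameters of fixed order with $b,\lambda>0$. Put*

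$$
e_t=g_t/v_t-1,\qquad d_t=\mathbb Ee_t,\qquad V_t=\operatorname{Var}e_t.
$$

*(i) We have $\max_j\psi_j\le b\lambda$ and $V_t\asymp\sum_j\psi_j^2\asymp b^2\lambda$.*

*(ii) If $\mathbb E\phi(v_t/g_t)\to0$ for some index $t$, which may vary along the sequence, then $\lambda\to0$ and $d_t\to0$.*

*(iii) Let $\lambda\to0$ and $\sup_t|d_t|\to0$. Then each negative moment of $g_t$ is eventually bounded. With $f(e)=e/(1+e)^2$, uniformly in $t$,*

$$
\mathbb E\phi(v_t/g_t)=\tfrac12(d_t^2+V_t)(1+o(1)),\qquad\mathbb E[v_t/g_t]=\frac1{1+d_t}+V_t+o(\lambda),
$$

$$
\mathbb Ef(e_t)=d_t-2V_t+o(|d_t|+\lambda),\qquad\|f(e_t)-e_t\|_2=o(|d_t|+\sqrt\lambda).
$$

**Proof.** (i) By induction, the coefficients of $1/(1-\sum_k\beta_kz^k)$ are at most one. So $\psi_j\le\sum_{l\ge1}\alpha_l=b\lambda$, which gives the upper bounds. The probability vector $\psi/b$ has mean at most $(r+s)/\lambda$. At least half of its mass therefore lies on lags up to $2(r+s)/\lambda$, and the Cauchy–Schwarz inequality gives the lower bound.

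(ii) We have $g_t/v_t\to1$ in probability. The concentration function of an independent sum is at most that of each summand. Hence $\alpha_j\le\psi_j\to0$ for $1\le j\le r$, that is, $b\lambda\to0$. Since $\mathbb Eg_t\le2b$, the sequence $b$ stays away from zero, so $\lambda\to0$. By (i), $g_t/\mathbb Eg_t\to1$ in probability, and thus $d_t\to0$.

(iii) Here $b\asymp1$. The weighted inequality of arithmetic and geometric means gives $g_t/b\ge\prod_jy_{t-j}^{\psi_j/b}$. If $k\lambda\le q$, then independence, (i) and Jensen's inequality give

$$
\mathbb E(b/g_t)^k\le\big(\sup_u\mathbb Ey_u^{-q}\big)^{k/q}.
$$

The Marcinkiewicz–Zygmund inequality gives $\|e_t-d_t\|_{2+q}=O(\sqrt\lambda)$. Consequently, $K(e_t)\to K(0)$ in every $L^k$, for each continuous $K$ on $(-1,\infty)$ with $|K(e)|\le C\{1+(1+e)^{-2}\}$.

We have $\phi(1/(1+e))=e^2K(e)$ for such a function, with $K(0)=1/2$. Moreover,

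$$
\frac1{1+e}=\frac1{1+d}-\frac{e-d}{(1+d)^2}+\frac{(e-d)^2}{(1+d)^2(1+e)},
$$

$$
f(e)-e=-e^2\,\frac{2+e}{(1+e)^2}=e\Big(\frac1{(1+e)^2}-1\Big).
$$

The four expansions follow from these identities and Hölder's inequality. ∎
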